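\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{stab}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ea}{\varepsilon_a}
\newcommand{\eb}{\varepsilon_b}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sparse}{Sparse}

\title{An Inexact Input-Output Parametrization of Stabilizing Controllers: Plant-Independent Recovery with a Sharp Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input-output parametrization describes the stabilizing controllers of a strictly proper linear plant by two affine equations on the closed-loop maps. If the plant is unstable, an arbitrarily small violation of these equations can make the recovered controller destabilizing. This paper replaces the equations by convex inequalities. We give a recovery rule that returns a stabilizing controller whenever two normalized residuals satisfy $\ea<\delta<1-\eb$. The rule uses only the approximate closed-loop maps and the number $\delta$, and it agrees with the classical formula on exact solutions. The plant may be unstable and irrational, provided that its entries are ratios of $\Hi$ functions. No coprime factorization or initial controller is required. We prove that the tolerance $\ea+\eb<1$ is optimal among plant-independent rules, and that no fixed rational formula tolerates small errors for all plants, even if the formula involves the plant. Under a structured version of the residual bounds, the tolerance carries over to quadratically invariant sparsity patterns.
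\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} controllers that stabilize a linear time invariant (LTI) system form a non-convex set, and optimal synthesis usually starts from a change of variables that makes this set convex. The Youla parametrization \cite{youla} does so through a doubly-coprime factorization of the plant. The system level parametrization \cite{wang} and the input-output parametrization (IOP) of Furieri, Zheng, Papachristodoulou and Kamgarpour \cite{iop} optimize over closed-loop maps instead. The main theorem of \cite{iop} states that the stabilizing controllers of a rational plant are the matrices $YX^{-1}$, where $(X,Y,W,Z)$ ranges over the stable solutions of two affine equations. The three descriptions are equivalent \cite{equiv}. An exact description over general rings of stable systems was given earlier by Quadrat \cite{quadrat}.

The difficulty is that computed solutions satisfy the equations only approximately. Zheng, Furieri, Kamgarpour and Li \cite{zheng} proved that small residuals are harmless for stable plants, but can destroy closed-loop stability for unstable ones. The remedies known to us restore a pre-computation or keep part of the constraints exact. One can pre-stabilize the plant, or eliminate the equations with a doubly-coprime factorization \cite{zheng}. De Oliveira and Zheng \cite{kernel} allow any residual of norm less than one in a B\'ezout equation, which is written in terms of coprime factors. System level synthesis has a small-gain guarantee for state feedback \cite{sls}, and one for output feedback when one of its two equations holds exactly \cite{boczar}. General perturbations lead to a further stability test \cite{zheng,tseng}. These system level results need a state-space model. For irrational plants the equations of the IOP have no rational solution at all, and their implementation was left open in \cite{iop}.

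We therefore ask whether a stabilizing controller can be recovered from approximate closed-loop maps alone, when both equations are violated and the plant is unstable. We show that it can, and we determine how large the violation may be.

We make four contributions. First, we enlarge the affine set of \cite[Theorem~1]{iop} to an open convex set, on which a plant-independent rule returns a stabilizing controller together with a closed-loop error bound. The tolerance does not depend on the order, the dimensions or the poles of the plant, nor on the size of the closed-loop maps. The result covers strictly proper plants whose entries are ratios of $\Hi$ functions. Second, we show that no plant-independent rule has a larger tolerance, and that every fixed rational formula in the plant and the four parameters shares the fragility of $YX^{-1}$. Third, we treat quadratically invariant (QI) sparsity patterns, for parameters that are close to structured solutions of each equation. Last, we reduce the recovery rule to a Riccati equation and a symmetric eigenvalue problem.

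Our tools have a long history. Feedback loops were studied through parallel projections in \cite{fgs,dgs}. The equivalence of stability with quadratic separation of graphs is developed in \cite{iwasaki,ringh}. The links between Toeplitz operators, definite shift-invariant subspaces and $J$-spectral factorization are classical \cite{clancey,ballhelton}, as is the use of this factorization in synthesis and in stability analysis \cite{green,carrasco}. What we add is that an \emph{inexact} closed-loop map already supplies a separating form, whose factorization yields the controller without access to the plant.

Section~\ref{se:problem} formulates the problem and Section~\ref{se:main} states the results. Section~\ref{se:impl} discusses computation and two examples, and Section~\ref{se:conc} concludes.

\emph{Notation:} We use the variable $\lambda=z^{-1}$ in discrete time and $\lambda=(1-s)/(1+s)$ in continuous time. The unstable region is then the closed unit disc, and the point at infinity becomes $\lambda_\infty=0$ or $\lambda_\infty=-1$, respectively. Transfer matrices are meromorphic in the open disc and real on the real axis. The bounded holomorphic ones form $\Hi$, and $\RH$ is its rational part. A rational matrix is \emph{proper} if it has no pole at $\lambda_\infty$, and \emph{unimodular} if it belongs to $\RH$ together with its inverse. Signals lie in the Hardy space $\Ht^k$ of $\mathbb C^k$-valued functions, on which $\Hi$ acts by multiplication. We write $\|\cdot\|$ for Hilbert space norms and induced norms, $\|\cdot\|_\infty$ for the essential supremum of the spectral norm on the unit circle, and $F^*$ for the conjugate transpose on the circle.

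\section{Problem Statement}\label{se:problem}
Consider the loop
\[
y=Gu+w_y,\qquad u=Ky+w_u,
\]
with $p$ outputs and $m$ inputs, and let $n=p+m$. Throughout the paper, a \emph{plant} is a transfer matrix such that
\begin{equation}\label{eq:plant}
G=N/d\ \text{ for some }N\in\Hi^{p\times m},\ 0\ne d\in\Hi,\qquad \lim_{\lambda\downarrow\lambda_\infty}G(\lambda)=0.
\end{equation}
The functions $N$ and $d$ need not be coprime or known. Every strictly proper rational matrix is a plant. For a proper rational $K$, the closed-loop map is $\Phi_K=\left[\begin{smallmatrix}I&-G\\-K&I\end{smallmatrix}\right]^{-1}$. We let $\Cs$ be the set of proper rational $K$ with $\Phi_K\in\Hi$.

With any parameter $\Phi\in\Hi^{n\times n}$ we associate a matrix $\Pi$, as follows:
\[
\Phi=\begin{bmatrix}X&W\\Y&Z\end{bmatrix},\qquad
\Pi=\begin{bmatrix}I-X&W\\-Y&Z\end{bmatrix}.
\]
This correspondence is affine and preserves $\Hi$ distances. Subscripts and superscripts carry over from $\Phi$ to $\Pi$. In particular,
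\begin{equation}\label{eq:PiK}
\Pi_K=\begin{bmatrix}G\\I\end{bmatrix}(I-KG)^{-1}\begin{bmatrix}-K&I\end{bmatrix}.
\end{equation}
The equations of the IOP are $X-GY=I$, $W=GZ$ and $W=XG$, $Z-YG=I$. Equivalently,
\begin{subequations}\label{eq:iop}
\begin{align}
\Delta_a&:=\begin{bmatrix}I&-G\end{bmatrix}\Pi=0,\label{eq:a}\\
\Delta_b&:=(I-\Pi)\begin{bmatrix}G\\I\end{bmatrix}=0.\label{eq:b}
\end{align}
\end{subequations}
We call $\Phi\in\Hi$ an \emph{exact solution} if it satisfies both.

The graph $\cG=\{(y,u)\in\Ht^n\mid y=Gu\}$ of the plant is the kernel of $[\,dI\ \ {-N}\,]$. It is thus closed and invariant under multiplication by $\lambda$. Let $\cP$ be the orthogonal projection onto $\cG$. Equation \eqref{eq:a} says that $\Pi$ maps into $\cG$, and \eqref{eq:b} says that $\Pi$ is the identity on $\cG$. We accordingly measure their violation by
\begin{equation}\label{eq:res}
\ea(\Phi)=\|(I-\cP)\Pi\|,\qquad \eb(\Phi)=\|(I-\Pi)\cP\|,
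\end{equation}
where the norms are those of operators on $\Ht^n$. Both functions are convex and $1$-Lipschitz in the $\Hi$ norm, and they vanish exactly on the solutions of \eqref{eq:a} and \eqref{eq:b}, respectively. Hence neither exceeds the distance from $\Phi$ to an exact solution. Lemma~\ref{le:res} below expresses them through $\Delta_a$ and $\Delta_b$. Our goal is to recover an element of $\Cs$ from a rational $\Phi$ whose residuals are not zero.

\section{Inexact Parametrization of Stabilizing Controllers}\label{se:main}
We first define the recovery rule and state the main theorem. We then show in which respects it cannot be improved, and finally we add sparsity constraints.

\subsection{An open convex set of input-output parameters}
Fix $\delta\in(0,1)$. Given $\Phi\in\RH^{n\times n}$, define on the unit circle
\begin{equation}\label{eq:Psi}
\Psi=(1-\delta)^2\,\Pi^*\Pi-\delta^2(I-\Pi)^*(I-\Pi).
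\end{equation}
With $D=\Pi(0)$, let $\Gamma=D^\T D+(I-D)^\T(I-D)$, which is positive definite. We look for a unimodular $\Theta$ such that
\begin{equation}\label{eq:fact}
\Psi=\Theta^*J\Theta,\qquad J=\diag(I_m,-I_p),
\end{equation}
normalized so that
\begin{equation}\label{eq:norm}
\Theta(0)^{-\T}\,\Gamma\,\Theta(0)^{-1}\ \text{ is diagonal}.
\end{equation}
Write $\Theta_+=[\,\Theta_y\ \ \Theta_u\,]$ for the first $m$ rows of $\Theta$, with $\Theta_u$ square, and set
\begin{equation}\label{eq:K}
K_\delta(\Phi)=-\Theta_u^{-1}\Theta_y.
\end{equation}
The plant does not appear in \eqref{eq:Psi}--\eqref{eq:K}. It enters only through the set
\[
\cS_\delta=\{\Phi\in\RH^{n\times n}\mid \ea(\Phi)<\delta,\ \ \eb(\Phi)<1-\delta\},
\]
which is convex and open in $\RH^{n\times n}$. The following theorem is proved in the Appendix.

\begin{theorem}\label{th:main}
Let $G$ satisfy \eqref{eq:plant} and let $\delta\in(0,1)$.
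\begin{enumerate}
\item For every $\Phi\in\cS_\delta$, the controller $K=K_\delta(\Phi)$ exists, does not depend on the choice of $\Theta$, and belongs to $\Cs$. Its McMillan degree is at most that of $\Phi$. For all $w\in\Ht^n$,
\begin{equation}\label{eq:bound}
\|(\Pi_K-\Pi)w\|\le\frac{\eb\|\Pi w\|+\delta\|(I-\Pi)w\|}{1-\eb-\delta}.
\end{equation}
\item Every rational exact solution lies in $\cS_\delta$ and satisfies $K_\delta(\Phi)=YX^{-1}$. Every $K\in\Cs$ for which $\Phi_K$ is continuous on the closed disc equals $K_\delta(\Phi)$ for some $\Phi\in\cS_\delta$. In particular, $\Cs=K_\delta(\cS_\delta)$ if $G$ is rational.
\item Let $\Phi\in\cS_\delta$ and $\mu=\min\{\delta-\ea,\,1-\delta-\eb\}$. For any unimodular $\Theta$ with $\|\Theta^*J\Theta-\Psi\|_\infty<\mu^2$, the right-hand side of \eqref{eq:K} belongs to $\Cs$.
\end{enumerate}
\end{theorem}

The case of a rational plant with $\ea=\eb=0$ is \cite[Theorem~1]{iop}. With $\delta=1/2$, every rational $\Phi$ at distance less than $1/2$ from an exact solution yields a stabilizing controller. The third statement shows that the fragility has not been moved to the factorization, since \eqref{eq:fact} need not hold exactly either.

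The theorem also explains the role of coprime factors in \cite{kernel}. If $R=\left[\begin{smallmatrix}N_r\\M_r\end{smallmatrix}\right]$ is a normalized right-coprime factorization of $G$ and $\Pi=RF$ with $F$ stable, then $\ea=0$ and $\eb=\|I-FR\|_\infty$. The condition of \cite{kernel}, transposed and written for normalized factors, is therefore the case $\ea=0$ of the condition $\ea+\eb<1$.

\begin{remark}[Synthesis with a certified cost]\label{re:opt}
Let $\mathcal J(\Phi)$ be a convex cost that is $c$-Lipschitz in the $\Hi$ norm. Examples are the $\Hi$ norm and the discrete-time $\Ht$ norm of $\Phi$ with bounded weights. For $0<\varepsilon<1/3$, consider the convex program
\begin{align*}
\text{minimize}\quad&\mathcal J(\Phi)+\frac{3c\,\varepsilon}{1-3\varepsilon}\,(1+\|\Pi\|_\infty)\\
\text{subject to}\quad&\Phi=\textstyle\sum_{k=0}^{\ell}\Phi[k]\lambda^k,\qquad \ea(\Phi)\le\varepsilon,\qquad \eb(\Phi)\le\varepsilon.
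\end{align*}
By Theorem~\ref{th:main}, every feasible point gives a stabilizing $K=K_{2\varepsilon}(\Phi)$ whose true cost $\mathcal J(\Phi_K)$ is at most the objective. Let $\Phi^0$ be any exact solution that is continuous on the closed disc. For large $\ell$, some polynomial of degree $\ell$ lies within $\varepsilon$ of $\Phi^0$. The program is then feasible, with value at most $\mathcal J(\Phi^0)+O(\varepsilon)$.
\end{remark}

\subsection{Limits of controller recovery: beyond rational formulas}
One might hope to replace \eqref{eq:K} by a simpler expression, such as $Z^{-1}Y$, $Y(I+GY)^{-1}$, or a block diagram that corrects the residuals by feedback. To cover all of these, call a \emph{fixed rational formula} an $m\times p$ matrix $f(\lambda,G,\Phi)$ whose entries are real rational functions of $\lambda$ and of the entries of $G$ and $\Phi$. Its coefficients do not depend on the plant. The proof of the next result is in the Appendix.

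\begin{theorem}\label{th:limits}
Fix any $m,p\ge1$.
\begin{enumerate}
\item For every fixed rational formula $f$ there are a rational plant $G$, an exact solution $\Phi^0\in\RH$, and parameters $\Phi^k\in\RH$ with $\|\Phi^k-\Phi^0\|_\infty\to0$, such that each $f(\lambda,G,\Phi^k)$ is undefined or lies outside $\Cs$.
\item Let $\alpha,\beta\ge0$ and $\alpha+\beta\ge1$. There is $\Phi\in\RH$ such that no proper rational controller stabilizes all the rational plants for which $\ea(\Phi)\le\alpha$ and $\eb(\Phi)\le\beta$.
\item Let $\alpha,\beta\ge0$, $\theta=\alpha+\beta\in(0,1)$ and $c<\theta/(1-\theta)$. There are a rational plant and $\Phi\in\RH$ with $\ea=\alpha$ and $\eb=\beta$ such that every $K\in\Cs$ satisfies
\[
\|\Pi_K-\Pi\|_\infty>c\,\max\{\|\Pi\|_\infty,\|I-\Pi\|_\infty\}.
\]
\end{enumerate}
\end{theorem}

The first statement extends the fragility found in \cite{zheng} from particular formulas to all fixed rational ones. The second, combined with Theorem~\ref{th:main}, shows that a plant-independent rule can tolerate the residual bounds $(\alpha,\beta)$ if and only if $\alpha+\beta<1$. As $\delta\downarrow\ea$, the relative error guaranteed by \eqref{eq:bound} tends to $\theta/(1-\theta)$ with $\theta=\ea+\eb$. By the third statement, this factor cannot be lowered even with full knowledge of the plant.

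\subsection{Quadratically invariant sparsity constraints}
For $S\in\{0,1\}^{m\times p}$, let $\Sparse(S)$ be the set of $K$ with $K_{ij}=0$ whenever $S_{ij}=0$. By \cite[Theorem~26]{rl}, this subspace is QI with respect to $G$ exactly when
\begin{equation}\label{eq:QI}
S_{ij}=1,\quad G_{jk}\ne0,\quad S_{kl}=1\quad\Longrightarrow\quad S_{il}=1.
\end{equation}
Consider the directed graph on the $n$ scalar signals with an arc $y_j\to u_i$ if $S_{ij}=1$ and an arc $u_k\to y_j$ if $G_{jk}\neq0$. Let $\cA$ be the set of $n\times n$ transfer matrices whose $(i,j)$ entry vanishes unless $i=j$ or there is a path from $j$ to $i$. It is an algebra, and by the Cayley--Hamilton theorem it contains the inverses of its invertible elements. Under \eqref{eq:QI}, a path from $y_j$ to $u_i$ forces $S_{ij}=1$. Hence the lower-left block of any element of $\cA$ lies in $\Sparse(S)$. Also, $K\in\Sparse(S)$ implies $\Phi_K\in\cA$.

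Number the strongly connected components $c=1,\dots,r$ so that the elements of $\cA$ are block lower triangular. For $M\in\cA$, let $M_{\rm d}$ be its block diagonal part and $M_{\rm o}=M-M_{\rm d}$. The map $M\mapsto M_{\rm d}$ is multiplicative.

Given a rational $\Phi\in\cA$, we define a matrix $F_c$ with one row for each input in component $c$. If $c$ contains both inputs and outputs, $F_c$ is the factor $\Theta_+$ obtained from \eqref{eq:Psi}--\eqref{eq:norm} for the diagonal block $\Pi_{cc}$. Otherwise $c$ is a single signal. We take $F_c=1$ if it is an input, and $F_c$ has no rows if it is an output. Returning to the original order of the signals, we set
\begin{equation}\label{eq:KS}
F=[\,F_y\ \ F_u\,]=\diag(F_1,\dots,F_r)(I+\Pi_{\rm o}),\qquad K^S_\delta(\Phi)=-F_u^{-1}F_y.
\end{equation}
This rule uses only the zero pattern of the plant.

\begin{theorem}\label{th:QI}
Assume \eqref{eq:plant} and \eqref{eq:QI}, and let $\Phi\in\cA\cap\RH$. Suppose that there are $\Phi^a,\Phi^b\in\cA\cap\Hi$, satisfying \eqref{eq:a} and \eqref{eq:b} respectively, with
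\[
\|\Phi-\Phi^a\|_\infty\le\alpha,\qquad\|\Phi-\Phi^b\|_\infty\le\beta,\qquad\alpha<\delta<1-\beta.
\]
Then $K=K_\delta^S(\Phi)$ belongs to $\Cs\cap\Sparse(S)$, and $K=YX^{-1}$ if $\Phi$ is exact. If moreover $\delta<1/2$ and
\[
\kappa:=\|(I-\Pi_{\rm o})^{-1}\|_\infty\Big(\|(\Pi-\Pi^2)_{\rm o}\|_\infty+\frac{\delta}{1-2\delta}\|I+\Pi_{\rm o}\|_\infty\Big)<1-\beta,
\]
then \eqref{eq:bound} holds with $(\beta,\kappa)$ in place of $(\eb,\delta)$.
\end{theorem}

\begin{IEEEproof}
Let $\cG_c$ be the graph of the subplant on component $c$, and let $m_c$ be its number of inputs. Equations \eqref{eq:a} and \eqref{eq:b} can be written as identities in $\cA$:
\[
\begin{bmatrix}I&-G\\0&0\end{bmatrix}\Pi^a=0,\qquad (I-\Pi^b)\begin{bmatrix}0&G\\0&I\end{bmatrix}=0.
\]
Taking diagonal blocks, we see that $\Pi^a_{cc}$ maps into $\cG_c$ and that $\Pi^b_{cc}$ is the identity on $\cG_c$. The residuals of $\Pi_{cc}$ are thus at most $\alpha$ and $\beta$. By Step~2 in the proof of Theorem~\ref{th:main}, $F_c$ exists and maps $\cG_c$ bijectively onto $\Ht^{m_c}$. This also holds for single signals, where $\cG_c$ is $\Ht$ or $\{0\}$.

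We show that $F$ maps $\cG$ bijectively onto $\Ht^m$. Let $0\neq g\in\cG$ and let $g_c$ be its first nonzero block. Then $g_c\in\cG_c$ and $(Fg)_c=F_cg_c\ne0$, which proves injectivity. On $\cG_c$ we have $I-\Pi^a_{cc}=\Pi^b_{cc}-\Pi^a_{cc}$, of norm at most $\alpha+\beta<1$. So $\Pi^a_{cc}$ maps $\cG_c$ onto itself. Given $h\in\Ht^{m_c}$, we can therefore choose $w$ supported on $c$ with $F_c\Pi^a_{cc}w_c=h$. Then $g=\Pi^aw$ lies in $\cG$, and $Fg$ vanishes before block $c$ and equals $h$ in block $c$. Forward substitution gives surjectivity. By Lemma~\ref{le:bij} in the Appendix, $K\in\Cs$. Since $K$ is the lower-left block of the inverse of $\left[\begin{smallmatrix}I&0\\F_y&F_u\end{smallmatrix}\right]\in\cA$, it lies in $\Sparse(S)$.

If $\Phi$ is exact, then $F_c\Pi_{cc}=F_c$ for every $c$. This follows from \eqref{eq:idem} below, and for a single input from $\Pi_{cc}=1$. Hence $F=\diag(F_1,\dots,F_r)\Pi$ and $F(I-\Pi)=0$. The first block column reads $F_yX+F_uY=0$, so $K=YX^{-1}$.

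For the error bound, write $w=g+k$ with $g=\Pi_Kw\in\cG$ and $Fk=0$. Let $v=(I+\Pi_{\rm o})k$, so that $F_cv_c=0$ for all $c$. Then
\[
(1-\delta)\|\Pi_{cc}v_c\|\le\delta\|(I-\Pi_{cc})v_c\|.
\]
For components with inputs and outputs this follows from \eqref{eq:fact}. For a single input $v_c=0$, and for a single output $\|\Pi_{cc}\|_\infty\le\alpha<\delta$. Consequently $\|\Pi_{\rm d}v\|\le\frac{\delta}{1-2\delta}\|v\|$. The identity
\[
(I-\Pi_{\rm o})\Pi=\Pi_{\rm d}(I+\Pi_{\rm o})+(\Pi-\Pi^2)_{\rm o}
\]
now gives $\|\Pi k\|\le\kappa\|k\|$. The error $e=(\Pi_K-\Pi)w=(I-\Pi)g-\Pi k$ thus satisfies $\|e\|\le\beta\|g\|+\kappa\|k\|$. Substituting $g=\Pi w+e$ and $k=(I-\Pi)w-e$ completes the proof.
\end{IEEEproof}

The matrices $\Phi^a$ and $\Phi^b$ need not be known. With $\delta=1/2$, the hypothesis holds for every rational $\Phi\in\cA\cap\Hi$ at distance less than $1/2$ from the closed-loop map of a sparse stabilizing controller. To estimate $\kappa$, note that $(I-\Pi^b)\Pi^a=0$. Hence $\Pi-\Pi^2=(I-\Pi)(\Pi-\Pi^a)+(\Pi^b-\Pi)\Pi^a$ has norm at most $(1+\|\Pi\|_\infty)(\alpha+\beta)$. Since $\Pi_{\rm o}^r=0$, we get $\kappa=O(\delta+\beta)$ for $\delta\le1/4$, with a constant that depends only on $r$ and $\|\Pi\|_\infty$.

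\section{Implementing the Inexact Parametrization}\label{se:impl}
We explain how the residuals and the controller are computed, and then give two examples.

\subsection{Residuals and a Riccati equation for the controller}
The residuals \eqref{eq:res} can be evaluated or bounded without factorizing the plant. In discrete time, let $M_t$ be the block Toeplitz matrix built from the first $t$ Markov parameters of $M$.

\begin{lemma}\label{le:res}
Let $G$ satisfy \eqref{eq:plant} and let $\Phi\in\Hi$. Then
\[
\eb=\|\Delta_b(I+G^*G)^{-1/2}\|_\infty.
\]
If some exact solution satisfies $\|I-\Pi^0\|_\infty\le\gamma$, then
\[
\ea\le\gamma\,\|(I+GG^*)^{-1/2}\Delta_a\|_\infty.
\]
In discrete time, $\ea=\sup_t\|(I+G_tG_t^\T)^{-1/2}(\Delta_a)_t\|$.
\end{lemma}

\begin{IEEEproof}
For almost every $\lambda$ on the circle, let $\cG(\lambda)\subset\mathbb C^n$ be the graph of the matrix $G(\lambda)$. The norm of $\Delta_b(I+G^*G)^{-1/2}$ at $\lambda$ is the norm of $I-\Pi(\lambda)$ on $\cG(\lambda)$. Integration shows that its supremum is at least $\eb$. Conversely, apply $\|(I-\Pi)g\|\le\eb\|g\|$ to $g=\varphi\cdot(Nx,dx)$, where $x\in\mathbb C^m$ and $\varphi$ is a polynomial. Letting $|\varphi|^2$ run through the translated Fej\'er kernels, and $x$ through a countable dense set, gives the same inequality on $\cG(\lambda)$ almost everywhere.

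Next, $\Pi^0\Pi w\in\cG$ for all $w$, so $\ea\le\|(I-\Pi^0)\Pi\|_\infty$. The matrix $I-\Pi^0(\lambda)$ annihilates $\cG(\lambda)$, and the distance from a vector $v$ to $\cG(\lambda)$ is $\|(I+GG^*)^{-1/2}[\,I\ \ {-G}\,]v\|$. This proves the second claim.

Finally, let $\cG^t$ consist of the $(y,u)\in\Ht^n$ for which the first $t$ coefficients of $y-Gu$ vanish. These closed subspaces decrease to $\cG$, so the distance from $\Pi w$ to $\cG^t$ increases to its distance to $\cG$. The former equals $\|(I+G_tG_t^\T)^{-1/2}(\Delta_a)_tw_t\|$, where $w_t$ collects the first $t$ coefficients of $w$. Take the supremum over $t$ and $\|w\|\le1$.
\end{IEEEproof}

To compute the controller for $\Phi\in\cS_\delta$, take a minimal realization $\Pi=D+\lambda C(I-\lambda A)^{-1}B$ and let $P$ be the stabilizing solution of
\begin{equation}\label{eq:dare}
\begin{aligned}
P&=A^\T PA+(1-2\delta)C^\T C-L^\T\Sigma^{-1}L,\\
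\Sigma&=(1-2\delta)D^\T D+\delta^2(D+D^\T-I)+B^\T PB,\\
L&=(1-2\delta)D^\T C+\delta^2C+B^\T PA.
\end{aligned}
\end{equation}
Choose a real $E$ such that $E^\T\Sigma E=J$ and $E^\T\Gamma E$ is diagonal. This is a symmetric-definite eigenvalue problem. Then
\begin{equation}\label{eq:Theta}
\Theta=E^{-1}\big(I+\lambda\Sigma^{-1}L(I-\lambda A)^{-1}B\big)
\end{equation}
satisfies \eqref{eq:fact} and \eqref{eq:norm}. The existence of $P$ and $E$ is part of the proof of Theorem~\ref{th:main}.

\subsection{Application examples: unstable plants}
\subsubsection{Discrete-time case}
Let $G=1/(z-2)$ and
\[
X=Z=1-2z^{-1},\qquad W=z^{-1},\qquad Y=-2+(4+\eta)z^{-1}.
\]
For $\eta=0$ this is the exact solution for $K=-2$, so $\ea,\eb\le|\eta|$. For $0<|\eta|<1/2$, the controller $YX^{-1}$ gives the characteristic polynomial $z^2-2z-\eta$, with the unstable root $1+\sqrt{1+\eta}$. In contrast, $K_{1/2}(\Phi)$ is stabilizing on this whole range. For $\eta=0.1$ we find
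\[
4\Sigma\approx\begin{bmatrix}17.218&10.937\\10.937&5.384\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}9&2\\2&1\end{bmatrix},\qquad
K_{1/2}(\Phi)\approx-\frac{2.026z-0.751}{z-0.366}.
\]
The closed-loop poles are approximately $0.39$ and $-0.05$.

\subsubsection{Continuous-time case}
Let $G=e^{-s}/(s-1)$. There is no rational exact solution, since one would make $G=WZ^{-1}$ rational. The linear program of \cite{iop} is therefore infeasible at every order. On the other hand,
\[
X=Z=1-\frac{2e^{1-s}}{s+1},\qquad Y=-\frac{2e\,(s-1)}{s+1},\qquad W=\frac{e^{-s}X}{s-1}
\]
is an exact solution, because $X$ vanishes at $s=1$. It is continuous on the closed right half-plane, including infinity. Hence the program of Remark~\ref{re:opt}, whose basis here spans the same space as $\{(s+1)^{-k}\}_{k=0}^\ell$, is feasible for all large $\ell$. Each of its feasible points yields a rational stabilizing controller.

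\section{Conclusion}\label{se:conc}
For strictly proper plants that are ratios of $\Hi$ functions, the equations of the input-output parametrization can be relaxed to $\ea+\eb<1$ once $YX^{-1}$ is replaced by a $J$-spectral factorization. No plant-independent rule tolerates more, and no fixed rational formula tolerates small errors for all plants. Some questions remain. Theorem~\ref{th:QI} covers sparsity patterns but not other QI subspaces, such as communication delays, and we do not know the best constant in its error bound. Furthermore, the constraints in Remark~\ref{re:opt} are convex but involve all frequencies or all horizons. We have not analyzed the complexity of discretizing them.

\section*{Appendix}
\subsection{Proof of Theorem~\ref{th:main}}
We use two lemmas. The first is classical \cite{clancey,ballhelton}, and the second is a form of the graph criterion for stability \cite{fgs}. We include their proofs for completeness. Let $P_+$ be the orthogonal projection from $L_2$ of the circle onto $\Ht^n$.

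\begin{lemma}\label{le:fact}
Let $\Psi$ be real rational, and bounded and Hermitian on the circle. If $T=P_+\Psi$ is invertible on $\Ht^n$, then $\Psi=\Theta^*\diag(I_{m'},-I_{n-m'})\Theta$ for some $m'$ and some unimodular $\Theta$.
\end{lemma}

\begin{IEEEproof}
Define $V$ column by column through $TV=I$. It has real coefficients, and $U=\Psi V$ equals $I$ plus negative powers of $\lambda$. The integrable function $V^*\Psi V=V^*U$ is Hermitian and has no positive powers. It is therefore the constant $H=V(0)$. If $Hx=0$, then $Vx=\lambda v$ with $v\in\Ht^n$, and $Tv=P_+(\lambda^{-1}Ux)=0$. So $v=0$ and $x=TVx=0$. Thus $H$ is invertible.

Take a scalar polynomial $\pi\neq0$ such that $\pi\Psi$ is a polynomial. Then $\pi U=\pi\Psi V$ has no negative powers and finitely many positive ones, so $U$ is rational. Hence $V=\Psi^{-1}U$ and $V^{-1}=H^{-1}U^*$ are rational with entries in $\Ht$, and $V$ is unimodular. Write $H=H_1^\T\diag(I_{m'},-I_{n-m'})H_1$ and take $\Theta=H_1V^{-1}$.
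\end{IEEEproof}

\begin{lemma}\label{le:bij}
Suppose that $F=[\,F_y\ \ F_u\,]\in\RH^{m'\times n}$ maps $\cG$ bijectively onto $\Ht^{m'}$. Then $m'=m$ and $K=-F_u^{-1}F_y\in\Cs$. Moreover, $\Pi_K$ is the projection onto $\cG$ along $\ker F$.
\end{lemma}

\begin{IEEEproof}
The inverse of $F|_\cG$ is bounded and commutes with multiplication by $\lambda$. It is therefore multiplication by some $R\in\Hi^{n\times m'}$, and $R=\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]R_u$ because its columns lie in $\cG$. From $FR=I$ we get $(F_yG+F_u)R_u=I_{m'}$. Applying $RFg=g$ to $g=(Nx,dx)$ gives $R_u(F_yG+F_u)=I_m$. So $m'=m$. Let $\lambda\downarrow\lambda_\infty$ in the last identity. Since $R_u$ is bounded and $G\to0$, the matrix $F_u(\lambda_\infty)$ is invertible, and $K$ is proper. Finally, $(I-KG)^{-1}=R_uF_u$, so \eqref{eq:PiK} gives $\Pi_K=RF\in\Hi$.
\end{IEEEproof}

Now let $\Phi\in\cS_\delta$, let $\mu>0$ be as in statement 3), and put $T=P_+\Psi$. Its quadratic form is
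\[
q(w)=\langle Tw,w\rangle=(1-\delta)^2\|\Pi w\|^2-\delta^2\|(I-\Pi)w\|^2.
\]

\emph{Step 1: $T$ is invertible.} Since $\eb<1$, the operator $\cP\Pi|_\cG=I-\cP(I-\Pi)|_\cG$ is invertible on $\cG$. Hence the closed subspace $\cN=\ker(\cP\Pi)$ is a direct complement of $\cG$ in $\Ht^n$.

For $g\in\cG$ we have $\|(I-\Pi)g\|\le\eb\|g\|$ and $\|\Pi g\|\ge(1-\eb)\|g\|$. Therefore
\[
(1-\delta)\|\Pi g\|-\delta\|(I-\Pi)g\|\ge(1-\delta-\eb)\|g\|.
\]
For $v\in\cN$ we have $\|\Pi v\|=\|(I-\cP)\Pi v\|\le\ea\|v\|$. Therefore
\[
\delta\|(I-\Pi)v\|-(1-\delta)\|\Pi v\|\ge(\delta-\ea)\|v\|.
\]
Since $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$, it follows that
\begin{equation}\label{eq:sep}
q(g)\ge\mu^2\|g\|^2\quad(g\in\cG),\qquad q(v)\le-\mu^2\|v\|^2\quad(v\in\cN).
\end{equation}
For $w=g+v$ we obtain
\[
\operatorname{Re}\langle Tw,g-v\rangle=q(g)-q(v)\ge\mu^2(\|g\|^2+\|v\|^2)\ge\mu^2\|w\|\,\|g-v\|.
\]
If $w\ne0$ then $g-v\ne0$, so $\|Tw\|\ge\mu^2\|w\|$. Being self-adjoint, $T$ is invertible. Lemma~\ref{le:fact} now factors $\Psi$, with a number $m'$ of positive signs that is still to be determined.

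\emph{Step 2: stabilization.} Let $\Theta$ be any unimodular matrix, split into its first $m'$ rows $\Theta_+$ and its remaining rows $\Theta_-$, such that
\[
\|\Theta_+^*\Theta_+-\Theta_-^*\Theta_--\Psi\|_\infty\le\mu^2-\sigma
\]
for some $\sigma>0$. By \eqref{eq:sep}, with $c=\sigma/(2\|\Theta\|_\infty)$,
\[
\|\Theta_+g\|-\|\Theta_-g\|\ge c\|g\|\quad(g\in\cG),\qquad
\|\Theta_-v\|-\|\Theta_+v\|\ge c\|v\|\quad(v\in\cN).
\]
For $t\in[0,1]$, define $\mathcal M_t:\cG\times\cN\to\Ht^{m'}\times\Ht^{n-m'}$ by
\[
\mathcal M_t(g,v)=\big(\Theta_+(g+tv),\ \Theta_-(tg+v)\big).
\]
The norms of the two components add up to at least $c(\|g\|+\|v\|)$, uniformly in $t$. The operator $\mathcal M_1$ is bijective, because $\Theta$ is unimodular and $\cN$ complements $\cG$. The uniform lower bound and a Neumann series propagate bijectivity along $[0,1]$ in steps of fixed length. So $\mathcal M_0$ is bijective, and $\Theta_+$ maps $\cG$ bijectively onto $\Ht^{m'}$. By Lemma~\ref{le:bij}, $m'=m$ and $-\Theta_u^{-1}\Theta_y\in\Cs$. This proves statement 3). Applied to the factor from Step~1, it shows that \eqref{eq:fact} has a solution. It also shows that every solution gives a stabilizing controller.

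\emph{Step 3: normalization and degree.} Let $\Theta$ and $\Theta'$ solve \eqref{eq:fact}, and put $U=\Theta'\Theta^{-1}$. Then $JU=(U^{-1})^*J$ has neither negative nor positive powers of $\lambda$, so $U$ is constant. Hence $\Sigma=\Theta(0)^\T J\Theta(0)$ and $\Theta(0)^{-1}\Theta$ are determined by $\Psi$. Simultaneous diagonalization of $\Sigma$ and $\Gamma\succ0$ gives a real $E$ with $E^\T\Sigma E=J$ and $E^\T\Gamma E$ diagonal. The solutions of \eqref{eq:fact}--\eqref{eq:norm} are exactly the matrices $E^{-1}\Theta(0)^{-1}\Theta$ with such an $E$. The last $p$ columns of $E$ always span the same space, namely the sum of the eigenspaces of $\Gamma^{-1}\Sigma$ with negative eigenvalues. Therefore $\ker\Theta_+$, and with it $K_\delta(\Phi)$, does not depend on the choice of $E$.

Let $\Pi=D+\lambda C(I-\lambda A)^{-1}B$ be minimal. From $\Theta=J(\Theta^{-1})^*\Psi$ and \eqref{eq:Psi} we get $\Theta=\Lambda^*\Pi+\widetilde\Lambda^*$ for some $\Lambda,\widetilde\Lambda\in\RH$. For $k\ge1$, the coefficient of $\lambda^k$ in $\Theta$ is thus $C_\Theta A^{k-1}B$, where $C_\Theta=\sum_{j\ge0}\Lambda[j]^\T CA^j$. So $\Theta$ has a realization with the same pair $(A,B)$. The McMillan degree of $\Theta_u^{-1}\Theta_y$ is at most that of $[\,\Theta_y\ \ \Theta_u\,]$, which proves the degree bound.

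To obtain \eqref{eq:dare}, define $P$ by the Lyapunov equation $P=A^\T PA+(1-2\delta)C^\T C-C_\Theta^\T JC_\Theta$. Compare Fourier coefficients in
\[
\Theta^*J\Theta=\Psi=(1-2\delta)\Pi^*\Pi+\delta^2(\Pi+\Pi^*-I).
\]
The constant coefficient gives the formula for $\Sigma$. The positive ones give $L=\Theta(0)^\T JC_\Theta$, by controllability of $(A,B)$. This yields \eqref{eq:dare} and \eqref{eq:Theta}. Since $\Theta$ is unimodular, $A-B\Sigma^{-1}L$ is Schur stable, so $P$ is the stabilizing solution.

\emph{Step 4: the error bound.} By Lemma~\ref{le:bij}, $w=g+k$ with $g=\Pi_Kw\in\cG$ and $\Theta_+k=0$. Then $q(k)=-\|\Theta_-k\|^2\le0$, so
\[
(1-\delta)\|\Pi k\|\le\delta\|(I-\Pi)k\|\le\delta\|(I-\Pi)w\|+\delta\|(I-\Pi)g\|.
\]
The error $e=g-\Pi w=(I-\Pi)g-\Pi k$ therefore satisfies
\[
(1-\delta)\|e\|\le\|(I-\Pi)g\|+\delta\|(I-\Pi)w\|\le\eb(\|\Pi w\|+\|e\|)+\delta\|(I-\Pi)w\|.
\]
Rearranging gives \eqref{eq:bound} and completes statement 1).

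\emph{Step 5: exact solutions.} We claim that, under \eqref{eq:fact} and \eqref{eq:norm},
\begin{equation}\label{eq:idem}
\Pi^2=\Pi\quad\Longrightarrow\quad\Theta_+\Pi=\Theta_+.
\end{equation}
Indeed, if $\Pi^2=\Pi$, then on the circle
\[
\Psi\Pi=(1-\delta)^2\Pi^*\Pi\succeq0,\qquad\Psi(I-\Pi)=-\delta^2(I-\Pi)^*(I-\Pi)\preceq0.
\]
The idempotent $Q=\Theta\Pi\Theta^{-1}$ thus satisfies $JQ\succeq0$ and $J(I-Q)\preceq0$. Being stable and Hermitian, $JQ$ is constant. Let $\Gamma'$ be the positive diagonal matrix in \eqref{eq:norm}. Since $\Gamma D=D^\T D$ is symmetric, so is $\Gamma'Q$. Hence $J\Gamma'Q=JQ^\T\Gamma'=QJ\Gamma'$. The first $m$ diagonal entries of $J\Gamma'$ are positive and the others are negative. So $Q=\diag(Q_1,Q_2)$, where $Q_1$ and $Q_2$ are symmetric idempotents. The two sign conditions force $Q_2=0$ and $Q_1=I$, which proves \eqref{eq:idem}.

A rational exact solution has $\ea=\eb=0$ and $\Pi^2=\Pi$. The first block column of $\Theta_+(I-\Pi)=0$ reads $\Theta_yX+\Theta_uY=0$. Thus $K_\delta(\Phi)=YX^{-1}$.

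\emph{Step 6: completeness.} Let $K\in\Cs$ have a continuous closed-loop map. Since $K$ is proper and rational, we can write $K=-F_u^{-1}F_y$, where $F=[\,F_y\ \ F_u\,]\in\RH$ has a right inverse $F^\dagger\in\RH$. By \eqref{eq:PiK}, the matrix $R=\Pi_KF^\dagger$ satisfies $\Pi_K=RF$ and $FR=I$. It is continuous on the closed disc, so it is a uniform limit of real polynomials $R_j$. Put
\[
\widehat R_j=R_j+F^\dagger(I-FR_j),\qquad\Pi^j=\widehat R_jF.
\]
Then $F\widehat R_j=I$ and $\widehat R_j\to R$. Hence $\Pi^j$ is a rational idempotent and $\Pi^j\to\Pi_K$, so $\Phi^j\in\cS_\delta$ for large $j$. By \eqref{eq:idem}, its factor satisfies $\Theta_+=\Theta_+\widehat R_jF$. Therefore $\Theta_y+\Theta_uK=0$, that is, $K_\delta(\Phi^j)=K$. This completes statement 2).

\subsection{Proof of Theorem~\ref{th:limits}}
1) We begin with $m=p=1$. The idea is that the characteristic function of the loop must vanish at some exact solution, and that a small perturbation turns this zero into a closed-loop pole.

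Write $f=f_1/f_2$ with coprime polynomials in $(\lambda,G,\phi)$, where $\phi=(X,Y,W,Z)\in\mathbb C^4$. Let $\ell$ be the larger of their degrees in $G$, and set
\[
F_i=g_2^{\ell}\,f_i(\lambda,g_1/g_2,\phi),\qquad\chi=g_2F_2-g_1F_1.
\]
The polynomials $F_1$ and $F_2$ are coprime and homogeneous of degree $\ell$ in $(g_1,g_2)$. Their common zeros form an algebraic subset $\mathcal V$ of $\mathbb C\times\mathbb P^1\times\mathbb C^4$, with finitely many irreducible components, each of dimension at most four. Project these components to $\mathbb C\times\mathbb P^1$. Call $\lambda$ \emph{exceptional} if some component projects to a single point above $\lambda$. Call a rational function \emph{exceptional} if its graph is the closure of the projection of some component. There are finitely many exceptions of each kind. Fix a non-real, non-exceptional $\lambda_0$ in the open disc.

\emph{A zero on the exact solutions.} For $M=\left[\begin{smallmatrix}g_2&g_1\\k_1&k_2\end{smallmatrix}\right]\in SL_2(\mathbb C)$, define
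\[
\phi(M)=(g_2k_2,\ g_2k_1,\ g_1k_2,\ g_2k_2),\qquad\psi(M)=\chi(\lambda_0,g_1,g_2,\phi(M)).
\]
Suppose that $\psi$ has no zero. Along each line $t\mapsto M\left[\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right]$ or $t\mapsto M\left[\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right]$ it is then a polynomial without zeros, hence constant. These elementary matrices generate $SL_2(\mathbb C)$, so $\psi$ is a nonzero constant. This contradicts $\psi(\diag(t,t^{-1})M)=t^{\ell+1}\psi(M)$. Hence $\psi(M_0)=0$ for some $M_0$.

\emph{A plant through this zero.} Let $\pi(\lambda)=(\lambda-\lambda_0)(\lambda-\bar\lambda_0)$. A real polynomial of degree at most one can take any complex value at $\lambda_0$, and adding a multiple of $\pi$ does not change that value. So we can choose a real polynomial $g_2$ with $g_2(\lambda_\infty)\ne0$, and
\[
g_1=(\lambda-\lambda_\infty)(a+b\lambda+t\pi),\qquad a,b,t\in\mathbb R,
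\]
such that $(g_2,g_1)$ equals the first row of $M_0$ at $\lambda_0$ for every $t$. For all but finitely many $t$, the polynomials $g_1$ and $g_2$ are coprime and the plant $G=g_1/g_2$ is not exceptional. Fix such a $t$, and solve $g_2k_2-g_1k_1=1$ in real polynomials. By adding a real polynomial multiple of $(g_2,g_1)$ to $(k_1,k_2)$, we arrange that $M(\lambda_0)=M_0$. Then $\Phi^0=\phi(M(\lambda))$ is a polynomial exact solution.

\emph{The perturbation.} Substitute $g_1(\lambda)$ and $g_2(\lambda)$, and regard $F_1,F_2,\chi$ as polynomials in $(\lambda,\phi)$. Then $\chi$ vanishes at $x_0=(\lambda_0,\Phi^0(\lambda_0))$. If $\chi\equiv0$, then $1-Gf=0$ whenever $f$ is defined, and the claim holds. Otherwise, let $h$ be an irreducible complex factor of $\chi$ that vanishes at $x_0$.

The factor $h$ cannot divide both $F_1$ and $F_2$. If it did, the four-dimensional irreducible set $\{h=0\}$ would embed as a component of $\mathcal V$. The projection of this component would be either a point above $\lambda_0$ or dense in the graph of $G$, and we have excluded both cases. A proper algebraic subset of an irreducible complex variety is nowhere dense in it. So there are points $(\lambda_k,\phi_k)\to x_0$ at which $\chi=0$ and $(F_1,F_2)\ne(0,0)$. We may assume that each $\lambda_k$ is non-real and lies in the open disc.

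Add to $\Phi^0$ the real polynomial of degree at most one for which the sum $\Phi^k$ satisfies $\Phi^k(\lambda_k)=\phi_k$. Since $\operatorname{Im}\lambda_0\ne0$, we have $\|\Phi^k-\Phi^0\|_\infty\to0$. Suppose that $K=f(\lambda,G,\Phi^k)$ is defined and proper. Its closed-loop maps $X_K$, $Y_K$, $W_K$ and $X_K-1$ are the four functions $g_iF_j/\chi$, evaluated along $\Phi^k$. At $\lambda_k$ the denominator vanishes and at least one numerator does not. Hence $K\notin\Cs$.

For general $m$ and $p$, restrict to plants $G=g\,e_1e_1^\T$, and to parameters that agree with the identity outside the four entries indexed by $y_1$ and $u_1$. Scalar exact solutions extend to exact solutions of this form, and $K$ stabilizes $G$ only if $K_{11}$ stabilizes $g$. If the denominator of $f_{11}$ vanishes identically under this restriction, then $f$ is undefined there. Otherwise, apply the scalar case to the restriction of $f_{11}$.

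2) For real $\eta\neq0$, let
\[
G_\eta=g_\eta\,e_1e_1^\T,\qquad g_\eta=\frac{\eta(\lambda-\lambda_\infty)}{1-2\lambda}.
\]
No proper rational $K$ stabilizes both $G_\eta$ and $G_{-\eta}$. To see this, write $K_{11}=k_1/k_2$ with coprime real polynomials. Both polynomials $(1-2\lambda)k_2\mp\eta(\lambda-\lambda_\infty)k_1$ would have to be free of zeros in the closed disc. They take equal values at $\lambda_\infty$ and opposite values at $1/2$, so one of them vanishes on $[\lambda_\infty,1/2]$.

Now choose $t\in[0,1]$ with $t\le\alpha$ and $1-t\le\beta$, and let $\Pi=tI$. Then $\ea=t$ and $\eb=1-t$ for every plant, and in particular for $G_{\pm1}$.

3) Take the plant $G_\eta$ with $\eta>0$, and let $\gamma=\inf_{K\in\Cs}\|I-\Pi_K\|_\infty$, which is finite. For $K\in\Cs$, stability of $W_{11}=X_{11}g_\eta$ forces $X_{11}(1/2)=0$. The stable function $g_\eta Y_{11}=X_{11}-1$ thus has norm at least one. Since $|g_\eta|\le2\eta$ on the circle, we get $\gamma\ge1/(2\eta)$.

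Choose $K_0\in\Cs$ with $\|I-\Pi_{K_0}\|_\infty\le\gamma+1$, and let
\[
\Pi=\alpha I+(1-\theta)\Pi_{K_0},\qquad\text{so that}\qquad I-\Pi=\beta I+(1-\theta)(I-\Pi_{K_0}).
\]
Then $(I-\cP)\Pi=\alpha(I-\cP)$ and $(I-\Pi)\cP=\beta\cP$, so $\ea=\alpha$ and $\eb=\beta$. Moreover, $\|I-\Pi\|_\infty\le(1-\theta)\gamma+1$. Every $K\in\Cs$ therefore satisfies
\[
\|\Pi_K-\Pi\|_\infty\ge\theta\gamma-1,\qquad\text{while}\qquad\max\{\|\Pi\|_\infty,\|I-\Pi\|_\infty\}\le(1-\theta)\gamma+2.
\]
As $\eta\to0$ we have $\gamma\to\infty$, and the ratio of the two bounds tends to $\theta/(1-\theta)>c$.

\end{document}
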